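# What if my rule is only almost improving?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Schlag's model of imitation in a multi-armed bandit with $n$ actions, bounded payoffs and symmetric sampling, where each individual observes $m$ others. Existing characterizations concern improving rules, which never lower the expected average payoff. We treat rules that lower it by at most $\varepsilon$. For fixed $m$, $n$ and sampling procedure, such a rule is within $O(\varepsilon^{1/2})$ of an improving rule if $m=1$ or $m=n=2$, and within $O(\varepsilon^{1/3})$ otherwise. The exponent is best possible in every case. Under random sampling a bound $O(\varepsilon^{1/4})$ holds uniformly in the population size, and this is best possible when $m,n\ge4$. We also determine which sequences of imitating rules can be matched by improving rules as $m\to\infty$. Here matching refers to expected shares, for payoffs in a fixed finite set containing the two bounds, with shares and payoff probabilities bounded away from zero.

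JEL classification numbers: C72, C79.

Keywords: social learning, multi-armed bandit, imitation, improving rule, stability, probit dynamic.

## 1 Introduction

This paper examines the robustness of a characterization by Schlag [8]. In his model individuals repeatedly face a multi-armed bandit, observe the actions and payoffs of two others, and forget earlier rounds. A rule is *improving* if a population that uses it never expects its average payoff to fall. The main theorem of [8] identifies the improving rules by two properties:

i) they only adopt observed actions, and

ii) net switching is a combination of payoff differences, each multiplied by a non-negative rate that depends on the remaining payoff.

The necessity of ii) is derived from bandits with equal or nearly equal expected payoffs. These are the bandits in which a mistake costs almost nothing, and the theorem is silent about a rule that admits even the smallest loss.

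We show what remains true when a loss of $\varepsilon$ is tolerated, for any sample size $m$ and any number $n$ of actions. For fixed $m$, $n$ and a fixed symmetric sampling procedure,

iii) the rule imitates up to an error of order $\varepsilon$, and its net switching is a combination of payoff differences up to an error of order $\varepsilon^{1/2}$, and

iv) it becomes exactly improving after a change in its choice probabilities of order $\varepsilon^{1/2}$ if $m=1$ or $m=n=2$, and of order $\varepsilon^{1/3}$ in all other cases.

The exponents in iv) are sharp. Thus, under double sampling, a third action already makes the improving property less robust. Under random sampling we obtain the order $\varepsilon^{1/4}$ uniformly in the population size, which is sharp for $m,n\ge4$.

In general the constants must grow exponentially with $m$. For large samples we therefore compare expected shares instead of choice probabilities. We give a necessary and sufficient condition for a sequence of imitating rules to be matched in this sense by exactly improving rules. The comparison is made on a fixed finite set of payoffs, with shares and probabilities bounded away from zero.

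The closest earlier work is [8], its journal version [10] and the single sampling analysis in [9]. Hofbauer and Schlag [2] study an improving rule for larger samples, sequential proportional observation. Oyarzun and Ruf [6] rank actions by stochastic dominance, and Börgers, Morales and Sarin [1] treat individual learning. These papers impose their performance requirements exactly, and we know of no approximate version of their results. The question is of the type that Hyers [4] answered for additive functions.

Our large sample result is related to inference on a bounded mean that is valid in finite samples and asymptotically efficient. See Romano and Wolf [7], Martinez-Taboada and Ramdas [5], and the leave-one-out methods of [14, 15]. Those papers construct particular tests and intervals with a guaranteed level. Here an arbitrary rule for choosing among several actions has to be corrected, and an inequality has to hold in every bandit. We use Stein's equation [11], a limit experiment argument (see [12]), and Wijsman's [13] idea of obtaining exact identities by applying a differential operator to a compactly supported function.

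Section 2 describes the setting and Section 3 gives examples. Section 4 states the theorems and proves sharpness. Section 5 draws a consequence for population dynamics. The Appendix contains the remaining proofs.

## 2 The Setting

A population $W$ of $N$ individuals chooses from $A=\{1,\dots,n\}$, $n\ge2$. We normalize the payoff interval to $[0,1]$. A *bandit* $P=(P_i)_{i\in A}$ consists of finitely supported distributions on $[0,1]$ with means $\pi=(\pi_i)$. Payoffs are drawn independently. A *state* is an element $s\in A^W$.

Each individual samples $m\ge1$ others, with whom she forms a *group* of size $M=m+1\le N$. Sampling is *symmetric*: the probability that $c$ samples $S\setminus\{c\}$ is the same for all $c\in S$. Let $q(S)$ be the probability that the group of a uniformly chosen individual is $S$. Let $q_*$ be the smallest positive value of $\sum_{S\supset\{c,d\}}q(S)$ over pairs $c\ne d$. Under *random sampling*, $q$ is uniform.

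A *behavioral rule* $F$ assigns an element of $\Delta(A)$ to an individual's own action and payoff and the unordered list of the $m$ actions and payoffs she observes. It is *imitating* if it only chooses actions used in her group.

Let $a\in A^M$ and $x\in[0,1]^M$ be the actions and payoffs in a group, and let $w(a)\in\Delta(A)$ be the shares of the actions in $a$. The *flow* of $F$ is
$$D_F(a,x)=\frac1M\sum_{c=1}^M F\big(a_c,x_c,\{a_d,x_d\}_{d\ne c}\big)-w(a).$$
Write $G_F(a,P)$ for its expectation when $x_c\sim P_{a_c}$, and put $H_F(s,P)=\sum_Sq(S)G_F(s|_S,P)$. By symmetry of sampling, the expected change in the average payoff is
$$EIP_F(s,P)=\pi\cdot H_F(s,P).$$
The *loss* of $F$ is $\ell(F)=\sup_{s,P}[-EIP_F(s,P)]_+$. The rule is *improving* if $\ell(F)=0$.

We write $\|\cdot\|$ for the $\ell^1$ norm of a vector, and for the supremum of this norm in the case of a function. Let $\operatorname{dist}(F)$ be the infimum of $\|F-F'\|$ over improving rules $F'$. Clearly $\ell(F)\le\operatorname{dist}(F)$. Our concern is the reverse direction.

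Let $Z_a$ be the space of vectors in $\mathbb R^A$ that sum to zero and vanish on actions absent from $a$. An *imitative flow* is a bounded function $D(a,x)\in Z_a$ that is invariant under permutations of the members. We define $G_D$ and $H_D$ as above. An imitative flow is *proportional* if
$$D(a,x)=\sum_{c<d}(x_c-x_d)\,\sigma_{cd}(a,x),\tag{1}$$
where each *rate* $\sigma_{cd}(a,x)\in Z_a$ is bounded and depends on neither $x_c$ nor $x_d$. Finally, put
$$V_s(z)=\sum_Sq(S)\sum_{\{c,d\}\subset S}\big(z_{s(c)}-z_{s(d)}\big)^2,\qquad z\in\mathbb R^A .$$

## 3 Examples

Rules can be specified through their flows. Suppose that $D$ is an imitative flow with $w+D\ge0$, as is the case when $\|D\|\le1/M$. Then $D$ is the flow of the rule under which each member draws her next action from $w(a)+D(a,x)$. We use this repeatedly.

Let $e_i$ denote the unit vectors. The flow
$$D^p(a,x)=\sum_{c<d}(x_c-x_d)(e_{a_c}-e_{a_d})$$
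is a multiple of the flow obtained by applying the proportional imitation rule of [9] to a random member of the sample. It satisfies $\|D^p\|\le M^2$ and $\pi\cdot H_{D^p}(s,P)=V_s(\pi)$.

Next let $m=2$, with actions $(i,j,k)$, $i\notin\{j,k\}$, and payoffs $(x,y,z)$. In our notation the formula in Theorem 1 of [8] is
$$-3D_i=\tfrac12\sigma(z)(y-x)+\tfrac12\sigma(y)(z-x),\qquad \sigma=\sigma_{\{i,j,k\}}\ge0 .\tag{2}$$
With three actions this formula is too narrow, which is why the rates in (1) are vectors. Let $D=\theta(y-z,\,z-x,\,x-y)$ in groups with actions $(1,2,3)$, and $D=0$ in groups of any other composition, where $\theta>0$ is small. The expected improvement is identically zero, so the rule is improving. But $D_1<0$ when $x>z>y$, contrary to (2).

## 4 Selection Among the Rules

Put $\gamma=1/2$ if $m=1$ or $m=n=2$, and $\gamma=1/3$ otherwise.

**Theorem 1** *There is an absolute constant $K$ such that the following holds for every symmetric sampling procedure and every behavioral rule $F$, with $\varepsilon=\ell(F)$.*

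*(a) $F$ is within $K^m\varepsilon$ of an imitating rule, and $D_F$ is within $K^m\varepsilon^{1/2}$ of a proportional flow with rates bounded by $K^m$.*

*(b) If $\gamma=1/2$ then $\operatorname{dist}(F)\le K^m\varepsilon^{1/2}$. In all cases, $\operatorname{dist}(F)\le K^m(n^2\varepsilon/q_*)^{1/3}$.*

*(c) Under random sampling, $\operatorname{dist}(F)\le C\varepsilon^{1/4}$, where $C$ depends on $m$ and $n$ but not on $N$.*

**Proof.** See Appendix A.

For $\varepsilon=0$, part (a) says that improving rules are imitating and have proportional flows. For $m=n=2$ the proof also gives the sign of the rates, and so recovers (2). The next theorem shows that the exponents are the right ones.

**Theorem 2** *(a) For every $m$, $n$ and symmetric sampling procedure there are $c>0$ and rules with arbitrarily small positive loss such that $\operatorname{dist}(F)\ge c\,\ell(F)^\gamma$.*

*(b) For $m,n\ge4$ there are $c>0$ and a sequence of population sizes and rules such that, under random sampling, $0<\ell(F)\to0$ and $\operatorname{dist}(F)\ge c\,\ell(F)^{1/4}$.*

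*(c) If $n\ge3$ and $N=M$ is even, there is a rule with $\ell(F)\le2^{-M/2}$ and $\operatorname{dist}(F)\ge1/2$.*

**Proof.** Suppose that $D_F$ is proportional and $F'$ is improving. Then $D_F-D_{F'}$ is proportional by Theorem 1(a), and Lemma 1 in Appendix A gives $|EIP_F-EIP_{F'}|\le K^m\|F-F'\|V_s(\pi)$. Hence
$$\operatorname{dist}(F)\ge-K^{-m}EIP_F(s,P)/V_s(\pi)\quad\text{whenever }V_s(\pi)>0.\tag{3}$$
By the same lemma, an imitative flow is proportional if its expectation vanishes whenever all means are equal.

Below, $\delta\in(0,1/4)$ tends to zero, and $\theta>0$ is a small constant independent of $\delta$. Flows are zero in groups that are not mentioned.

(a) We begin with the exponent $1/2$. In groups with one user of action 1 and $m$ users of action 2, let $D=\theta(\bar x-\bar y+\delta)(e_1-e_2)$, where $\bar x,\bar y$ are the average payoffs of the two actions. Then $\pi\cdot G=\theta(\pi_1-\pi_2)(\pi_1-\pi_2+\delta)\ge-\theta\delta^2/4$. A proportional flow vanishes when all payoffs are equal, so $\operatorname{dist}(F)\ge2\theta\delta$.

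Now let $m\ge3$. Consider groups with two users of action 1, paid $x_1,x_2$, and $M-2$ users of action 2. Let $Y$ be the average product of the payoffs of two different users of action 2, and put
$$D=\theta\big(x_1x_2-Y-\delta(\bar x-\bar y)\big)(e_1-e_2).$$
This flow is proportional, and
$$\pi\cdot G=\theta(\pi_1-\pi_2)^2(\pi_1+\pi_2-\delta)\ge-\theta\delta^3 .$$
Take $(\pi_1,\pi_2)=(\delta/2,0)$ and a state with only these two actions in which such a group has positive probability. Then $-EIP_F$ is of order $\delta^3$ and $V_s(\pi)$ is of order $\delta^2$. By (3), $\operatorname{dist}(F)\ge c\delta$.

Finally let $m=2$ and $n\ge3$. For actions $(1,2,3)$ with payoffs $(x,y,z)$ put
$$D=\theta\big[(x+y-2z)(e_1+e_2-2e_3)+(z-\delta)(x-y)(e_1-e_2)\big].$$
This flow is proportional, and
$$\pi\cdot G=\theta\big[(\pi_1+\pi_2-2\pi_3)^2+(\pi_3-\delta)(\pi_1-\pi_2)^2\big].$$
If this is negative, then $\pi_3<\delta$ and $|\pi_1+\pi_2-2\pi_3|\le(\pi_1+\pi_2)/2$, so $\pi_1+\pi_2\le4\delta$. Thus $\ell(F)\le16\theta\delta^3$. Applying (3) as before, with means $(\delta,0,\delta/2)$, gives $\operatorname{dist}(F)\ge c\delta$.

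(b) For population shares $p$ and $i=2,3,4$, let $\Delta_i=p_1p_i(\pi_i-\pi_1)$. Put
$$L_3=2(\Delta_3-\sqrt\delta\Delta_2),\qquad L_4=2(\Delta_4+\sqrt\delta\Delta_2),$$
$$L_2=\sqrt\delta(L_4-L_3)+\Delta_2(p_3+p_4+p_1\pi_1-\delta),$$
and $H=\theta\sum_{i=2}^4p_1p_iL_i(e_i-e_1)$.

This is a polynomial of degree $5\le M$ in the variables $p_i$ and $p_i\pi_i$. In each monomial replace these variables by $1\{a_c=i\}$ and $1\{a_c=i\}x_c$, using a different member $c$ for each factor, and symmetrize. Because of the factors $p_1p_i$, the result is an imitative flow. It is proportional because every term contains some $\Delta_j$. Its expectation under random sampling is $H+O(1/N)$, and
$$\pi\cdot H/\theta=2(\Delta_3-\sqrt\delta\Delta_2)^2+2(\Delta_4+\sqrt\delta\Delta_2)^2+\Delta_2^2(p_3+p_4+p_1\pi_1-\delta).$$

If this is negative then $p_3,p_4,p_1\pi_1<\delta$, and so $\Delta_3,\Delta_4\ge-\delta^2$. With $y=\sqrt\delta|\Delta_2|$, the expression is at least $2(\Delta+y)^2-y^2$ for some $\Delta\in\{\Delta_3,\Delta_4\}$. This is non-negative if $\Delta\ge0$, and otherwise equals $(y+2\Delta)^2-2\Delta^2\ge-2\delta^4$. Hence $\ell(F)\le3\theta\delta^4$ for large $N$.

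Now take $p_1=1/2$, $p_3=p_4=\delta/4$, $p_2=(1-\delta)/2$ and $(\pi_1,\pi_3,\pi_4)=(\delta/2,\delta,0)$. Choose $\pi_2$ so that $\sqrt\delta\Delta_2=\Delta_3=\delta^2/16$. Then $\pi\cdot H=-\theta\delta^4/1024$ and $\sum_ip_i(\pi_i-\pi_1)^2=O(\delta^3)$. For large $N$, a state approximating $p$ has $V_s(\pi)=O(\delta^3)$, and (3) gives $\operatorname{dist}(F)\ge c\delta$.

(c) Suppose that half the group uses action 1 and receives 1, while the other half uses action 2 and receives 0. Let each member then choose action 1 with probability $3/4$ and action 3 with probability $1/4$. In all other events nobody switches.

This rule lowers expected payoffs only if $\pi_1<2\pi_2$. In that case the event has probability at most $(\pi_1(1-\pi_2))^{M/2}\le2^{-M/2}$. The rule is at distance at least $1/2$ from every imitating rule. ■

For $\gamma=1/3$ and $\min\{m,n\}\le3$, we do not determine the best exponent that is uniform in $N$ under random sampling. It lies between $1/4$ and $1/3$.

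Theorem 2(c) shows that large samples need a different statement. Fix a finite set $X$ with $\{0,1\}\subset X\subset[0,1]$. Call $(a,P)$ *$\kappa$-regular* if each action $i$ occurring in $a$ has share at least $\kappa$, and $P_i$ is supported on $X$ with $P_i(x)\ge\kappa$ for all $x\in X$. Let $r(a,P)$ be the largest difference between the means of two actions in $a$. With suprema over $\kappa$-regular pairs, define
$$\ell_\kappa(F)=\sup\frac{[-\pi\cdot G_F(a,P)]_+}{M^{-1/2}+r(a,P)},\qquad d_\kappa(F,F')=\sup\|G_F(a,P)-G_{F'}(a,P)\|.$$

**Theorem 3** *Fix $A$ and $X$. For each $m$ let $F_m$ be an imitating rule with sample size $m$. The following are equivalent.*

*(i) $\ell_\kappa(F_m)\to0$ for every $\kappa>0$.*

*(ii) There are rules $F'_m$ with sample size $m$, improving under every symmetric sampling procedure, such that $d_\kappa(F_m,F'_m)\to0$ for every $\kappa>0$.*

**Proof.** See Appendix B.

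No smoothness or convergence of the $F_m$ is assumed. The $F'_m$ are improving in all states and all bandits; only the approximation is confined to regular pairs.

In particular, (ii) holds if the loss for $N=M$ is $o(m^{-1/2})$. A loss of $O(m^{-1/2})$ on regular pairs is not enough. The rule 'imitate the best average' has such a loss, since its chosen action is suboptimal by at most twice the largest error in a sample average. Yet it selects each of two equally good actions with limiting probability $1/2$, whereas an improving rule preserves their shares.

Nor can the approximation be made uniform over all bandits. Let $N=M=2k$, and let $E$ be a $k$-dimensional vector space over a large finite field. Identify $E$ with a subset of $[1/2,1]$. In groups with $k$ users each of actions 1 and 2, put $D=\frac12I(\bar x-\bar y)(e_1-e_2)$, where $I$ indicates that the payoffs of action 1 are linearly dependent elements of $E$. With $\Delta=\pi_1-\pi_2$ we have $\Delta(\bar x-\bar y)\ge-(\bar x-\bar y-\Delta)^2/4$, so the loss is at most $1/(8M)$.

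Let action 2 pay zero, and let the field grow. Then $G_1/\pi_1$ equals $1/2$ if $P_1$ is uniform on a linear hyperplane, and tends to zero if $P_1$ is uniform on $E$. For an improving rule, by Theorem 1(a), $G_1/\pi_1$ is the expectation of a function of only $k-1$ draws, bounded in terms of $m$ alone. The laws of $k-1$ draws from a random hyperplane and from $E$ merge in total variation, since both approach the uniform law on linearly independent tuples. So, for a large field, every improving rule differs from this rule by at least $1/10$ in $G_1$ in one of these bandits.

## 5 Population Dynamics

Consider an infinite population with random sampling. The actions in a group are then independent draws from the shares $p$, and next round's shares are $p'=\mathbb E[w(a)+G_F(a,P)]$. Theorem 3 allows us to design a rule by normal approximation and make it improving afterwards.

Given positive shares $p$ and variances $v$, let $Z_i\sim N(0,v_i/p_i)$ be independent. Let $\Psi_{p,v}(y)_i$ be the probability that $i$ maximizes $y_j+Z_j$. Then $\Psi_{p,v}$ is the gradient of the convex function $\mathbb E\max_j(y_j+Z_j)$.

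Modulo constant vectors, $\mathbb E\max_j(y_j+Z_j)-p\cdot y$ is strictly convex and coercive. It therefore has a unique minimizer $b(p,v)$ with coordinate sum zero. This minimizer is continuous in $(p,v)$ and satisfies $\Psi_{p,v}(b)=p$. This is the inversion of choice probabilities of Hotz and Miller [3].

**Corollary** *Fix $A$ and $X$. There are improving rules, one for each $m$, whose dynamics satisfy*
$$p'=\Psi_{p,v}\big(b(p,v)+\sqrt M\,\pi\big)+o(1),$$
*where $v_i$ is the variance of $P_i$. For each $\kappa>0$, the error is uniform over bandits on $X$ and states with all $P_i(x)\ge\kappa$ and all $p_i\ge\kappa$.*

**Proof.** Let $F_m$ choose the action in the group that maximizes $\sqrt M\bar x_i+b_i(w,\hat v)$, where $\bar x_i$ and $\hat v_i$ are the sample means and variances. Nobody switches if there is a tie or a zero sample variance.

The central limit theorem holds uniformly over convex sets. Hence, uniformly over $\kappa$-regular pairs,
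$$G_{F_m}=\Psi_{w,v}(b+\sqrt M\pi)-\Psi_{w,v}(b)+o(1),\qquad b=b(w,v).$$
The gradient of a convex function is monotone, so $\pi\cdot G_{F_m}\ge-o(1)\,r(a,P)$ and Theorem 3 applies. Finally, $w(a)\to p$ in probability, and $\Psi_{w,v}(b(w,v)+y)$ is continuous in $(w,v)$ uniformly in $y$. ■

Under these rules, payoff differences of order $m^{-1/2}$ move a non-vanishing share of the population in a single round.

## A The Proof of Theorem 1

Here $O(y)$ denotes a quantity of norm at most $K^my$ for some absolute $K$, and $\delta_x$ is the point mass at $x$.

For $p\in\Delta(A)$ let $H(p,P)=\sum_ap_{a_1}\cdots p_{a_M}G(a,P)$. Drawing the actions of all individuals independently from $p$ and averaging over states gives
$$\pi\cdot H_F(p,P)\ge-\varepsilon .\tag{4}$$

**Imitation.** Fix $(a,x)$. Choose $(p,P)$ so that one observation has distribution
$$\frac1{2M}\sum_c\big(\delta_{(a_c,x_c)}+\delta_{(a_c,1-x_c)}\big),$$
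and so that actions absent from $a$ pay zero. The actions in $a$ have mean $1/2$. By (4), the expected flow to absent actions is at most $2\varepsilon$.

This flow is never negative, and the group observes a permutation of $(a,x)$ with probability at least $M!/(2M)^M\ge(2e)^{-M}$. So at $(a,x)$ each member chooses an absent action with probability $O(\varepsilon)$.

Letting her keep her own action instead changes $F$, and hence its loss, by $O(\varepsilon)$. We may therefore assume from now on that $F$ is imitating.

**Equal means.** Suppose all means in $P$ are equal. Let $B$ be the set of negative coordinates of $H_F(p,P)$, and let $-h$ be their sum. Replace $P_i$ by $(1-t)P_i+t\delta_1$ for $i\in B$, and by $(1-t)P_i+t\delta_0$ otherwise.

Some payoff in the group is affected with probability at most $Mt$, so (4) gives $t(-h+Mt)\ge-\varepsilon$. Taking $t=h/(2M)$ we obtain
$$\|H_F(p,P)\|=2h\le4\sqrt{M\varepsilon}.\tag{5}$$
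Part (a) now follows from the next lemma.

**Lemma 1** *Let $D$ be an imitative flow with $\|H_D(p,P)\|\le\rho$ for all $p$ and all $P$ with equal means. Then $D$ is within $O(\rho)$ of a proportional flow with rates $O(\|D\|)$. In particular, every proportional flow satisfies $\pi\cdot H_D(s,P)=O(\|D\|V_s(\pi))$.*

**Proof.** Let $D[\mu_1,\dots,\mu_M]$ be the integral of $D$ against a product of finitely supported signed measures on $A\times[0,1]$. This is a symmetric multilinear form. With $\mu_T$ the average of the $\mu_c$, $c\in T$, polarization gives
$$D[\mu_1,\dots,\mu_M]=\frac1{M!}\sum_{T\ne\emptyset}(-1)^{M-|T|}|T|^MD[\mu_T,\dots,\mu_T].$$
Fix $a$ and take $\mu_c=\delta_{a_c}\otimes Q_c$, where the $Q_c$ are distributions with a common mean. Each $\mu_T$ then comes from a bandit with equal means. Thus
$$\int D(a,\cdot)\,dQ_1\cdots dQ_M=O(\rho).\tag{6}$$

Put $B_t=(1-t)\delta_0+t\delta_1$ and $R_x=\delta_x-B_x$. Expanding $\delta_x=\delta_0+x(\delta_1-\delta_0)+R_x$ in every coordinate yields
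$$D(a,x)=\sum_{T\cap U=\emptyset}b_{T,U}(x_T)\,x^U,\qquad x^U=\prod_{c\in U}x_c.$$
Here $T$ is the set of coordinates integrated against $R_{x_c}$, and $b_{T,U}=O(\|D\|)$.

For fixed $T$ and $x_T$, the polynomial $\sum_Ub_{T,U}t^{|U|}$ is the integral of $D(a,\cdot)$ against $R_{x_c}$ for $c\in T$ and $B_t$ for $c\notin T$. If $t\in[1/4,3/4]$, then $B_t+R_x/4$ is a distribution with mean $t$. Writing $R_x=4[(B_t+R_x/4)-B_t]$ and using (6), we see that the polynomial is $O(\rho)$ on this interval. Lagrange interpolation at $M+1$ equally spaced points bounds its coefficients, at the cost of a factor $(8e)^M$. Hence
$$\sum_{|U|=j}b_{T,U}(x_T)=O(\rho)\quad\text{for all }T,j.$$

For each $T$ and $j\le M-|T|$, fix a set $U(T,j)$ of size $j$ disjoint from $T$. Then
$$\sum_{T,U}b_{T,U}(x_T)\big(x^U-x^{U(T,|U|)}\big)$$
is within $O(\rho)$ of $D(a,x)$. By exchanging one element at a time, each bracket becomes a sum of at most $M$ terms $(x_c-x_d)x^{U'}$ with $c,d\notin T\cup U'$. This gives the form (1) with rates $O(\|D\|)$. Averaging over permutations of the members restores symmetry and preserves both the form and the bounds.

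For the last statement take $\rho=0$. By independence,
$$G_D(a,P)=\sum_{c<d}(\pi_{a_c}-\pi_{a_d})\,\mathbb E\sigma_{cd}.\tag{7}$$
It remains to note that $|\pi\cdot\sigma|\le r(a,P)\|\sigma\|$ for $\sigma\in Z_a$. ■

For (b) and (c) we may assume $\varepsilon>0$. Let $D^0$ be the proportional flow just obtained, with expectations $G^0$ and $H^0$.

**Correcting the rule.** Suppose that for some $\beta>0$,
$$\pi\cdot H^0(s,P)\ge-\beta V_s(\pi)\quad\text{for all }s,P.\tag{8}$$
We claim that $\operatorname{dist}(F)=O(\beta+\sqrt\varepsilon)$.

Let $\lambda=2M^3\beta+2M\|D^0-D_F\|$. If $\lambda\ge1$ the claim is trivial, since never switching is improving. Otherwise the imitative flow
$$\frac{1-\lambda}{\lambda}(D^0-D_F)+\frac{D^p}{2M^3}$$
has norm at most $1/M$, so it is the flow of some rule $F''$. The rule $(1-\lambda)F+\lambda F''$ is within $2\lambda$ of $F$ and has flow $(1-\lambda)D^0+\lambda D^p/(2M^3)$. By (8) it is improving. It remains to find $\beta$.

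**The cases with $\gamma=1/2$.** Let $m=1$. For actions $(i,j)$ and payoffs $(x,y)$ we have $D^0_j=\sigma_{ij}(y-x)$ with a constant $\sigma_{ij}$. Applying (4) with $p_i=p_j=1/2$ and payoffs $0$ and $1$ gives $\sigma_{ij}\ge-O(\sqrt\varepsilon)$.

Let $m=n=2$. For actions $(i,j,j)$ and payoffs $(x,y,z)$, symmetry in $y$ and $z$ reduces (1) to
$$D^0_j=(y-x)\sigma_j(z)+(z-x)\sigma_j(y).$$
Both $D_F$ and $D^0$ vanish in groups with a single action. Therefore (4) gives
$$6p_ip_j(\pi_j-\pi_i)^2\big(p_j\mathbb E_{P_j}\sigma_j+p_i\mathbb E_{P_i}\sigma_i\big)\ge-\varepsilon-O(\sqrt\varepsilon\,p_ip_j).$$
Take $P_j=\delta_y$, let $P_i$ be a point mass at an endpoint farthest from $y$, and put $p_i=\sqrt\varepsilon/2$. Then $\sigma_j(y)\ge-O(\sqrt\varepsilon)$.

In both cases (8) holds with $\beta=O(\sqrt\varepsilon)$.

**The general case.** The error $D_F-D^0$ is too large to be estimated directly. We cancel its leading part by comparing two bandits in which the actions are ranked in opposite orders.

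**Lemma 2** *Let $r=\max_i\pi_i-\min_i\pi_i$. If $V_s(\pi)>0$, then*
$$\pi\cdot H^0(s,P)\ge-O\Big(\big(\varepsilon r^2/V_s(\pi)\big)^{1/3}\Big)V_s(\pi).$$

**Proof.** Write $\pi_i=\min_j\pi_j+rz_i$ and $V=V_s(z)$. For any bandit $P'$ put
$$Q(P')=\sum_Sq(S)\sum_{c<d}(z_{a_c}-z_{a_d})\;z\cdot\mathbb E_{P'}\sigma_{cd}(a,\cdot),\qquad a=s|_S,$$
and $R(P')=z\cdot(H_F-H^0)(s,P')$. By (7), if the means of $P'$ are a constant plus $\lambda z$, then
$$z\cdot H_F(s,P')=\lambda Q(P')+R(P').$$
We must show that $Q(P)\ge-O(tV)$, where $t=(\varepsilon/V)^{1/3}$. As $Q=O(V)$, we may assume $t\le1$.

Suppose every payoff distribution is changed by at most $\tau$ in total variation. Then $Q$ changes by $O(\tau V)$. Moreover $R$ changes by $O(\tau\sqrt{\varepsilon V})$, because $D_F-D^0=O(\sqrt\varepsilon)$ lies in $Z_a$ and the expected range of $z$ within a group is at most $\sqrt V$.

Define
$$P_i^+=\frac{P_i+t\delta_{z_i}}{1+t},\qquad P_i^-=\frac{P_i+(r+t)\delta_{1-z_i}}{1+r+t}.$$
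These bandits are within $t$ and $r+t$ of $P$, respectively. Up to constants their means are $\lambda_+z$ and $-\lambda_-z$, where
$$\lambda_+=\frac{r+t}{1+t}\in\Big[\frac{r+t}2,\,r+t\Big],\qquad\lambda_-=\frac t{1+r+t}\in\Big[\frac t3,\,t\Big].$$
The bound on the loss gives
$$\lambda_+Q(P^+)+R(P^+)\ge-\varepsilon/\lambda_+,\qquad\lambda_-Q(P^-)-R(P^-)\ge-\varepsilon/\lambda_- .$$
Adding these and using the two continuity estimates, we get
$$(\lambda_++\lambda_-)Q(P)\ge-5\varepsilon/t-O\big((r+t)(tV+\sqrt{\varepsilon V})\big).$$
Hence $Q(P)\ge-O(\varepsilon/t^2+tV+\sqrt{\varepsilon V})=-O(tV)$. ■

Fix a state $s$. Join two actions if they occur together in a group of positive probability. Both sides of (8) are sums over the connected components of this graph.

Consider one component, and give all actions outside it the payoff distribution of one action inside it. This preserves the contributions of that component and makes the others zero. If $r$ is now the range of the means, two adjacent actions differ in mean by at least $r/n$. So $V_s(\pi)\ge q_*r^2/n^2$.

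Lemma 2 thus gives (8) with $\beta=O((n^2\varepsilon/q_*)^{1/3})$. This proves (b).

**Random sampling.** From here on constants may depend on $m$ and $n$. Put $t=\varepsilon^{1/4}$. We may assume $t\le1/(4n^2)$, and we prove (8) with $\beta=O(t)$.

Let action 1 be the most frequent action in $s$. Put $u_i=\pi_i-\pi_1$ and $U=\sum_ip_iu_i^2$. In every state with $p_1\ge1/(2n)$ we have $U/(2n)\le V_s(\pi)\le O(U)$.

Call a state *thick* if each action that is present has share at least $t$. In a thick state, give the absent actions the distribution $P_1$. Then $U\ge tr^2/4$, and Lemma 2 gives
$$\pi\cdot H^0\ge-O\big((\varepsilon/t)^{1/3}\big)V_s(\pi)=-O(tU).\tag{9}$$

Suppose that $s$ is not thick. Then $1/N<t$, so $t'=\lceil tN\rceil/N$ lies in $[t,2t]$. Call the actions with share below $t$ in $s$ *rare*. Keep $P$ fixed, and consider all states obtained by varying the rare shares within $[0,t']$ at the expense of action 1. They have $p_1\ge1/(2n)$, and the corners of this box are thick states.

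We claim that on these states
$$\pi\cdot H^0=\Lambda+O(tU),\tag{10}$$
where $\Lambda$ is affine in the rare shares. By (7),
$$\pi\cdot G^0(a,P)=\sum_{c,d}u_{a_c}u_{a_d}k_{cd}(a)$$
with bounded $k_{cd}$. Take the expectation of each term by conditioning on $a_c$ and $a_d$.

- Terms in which $a_c$ or $a_d$ is action 1 vanish.
- Terms with $c\ne d$ and both actions rare contribute $O\big((\sum_{i\text{ rare}}p_i|u_i|)^2\big)=O(tU)$.
- In each remaining term, the probability of the conditioning event is affine in the rare shares. Replace by action 1 every rare action of a member other than $c$ and $d$. This changes the group with conditional probability $O(t)$, and makes its conditional law independent of the rare shares. The total error is $O\big(tU+t(\sum_ip_i|u_i|)^2\big)=O(tU)$.

This proves (10). By (9) and (10), $\Lambda+CtU\ge0$ at the corners of the box for a suitable $C$. This function is affine, so it is non-negative on the whole box. Using (10) at $s$ gives (8) with $\beta=O(t)$, which proves (c). ■

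## B The Proof of Theorem 3

If $F'$ is improving for $N=M$, then $\pi\cdot G_F\ge-r(a,P)\|G_F-G_{F'}\|$. Thus (ii) implies (i).

Assume (i), and fix small $\kappa,\eta>0$. For all large $M$ we construct a rule $F'$ with $\pi\cdot G_{F'}(a,P)\ge0$ for all $(a,P)$ and with $d_\kappa(F_m,F')\le C\sqrt\eta$. A diagonal argument then gives (ii).

In this appendix $C$, $c$ and $O(\cdot)$ depend only on $\kappa,n,X$. The constant $L$ may also depend on $\eta$. Terms $o(1)$ vanish as $M\to\infty$ for fixed $\kappa$ and $\eta$, uniformly in the other variables.

**Notation.** Let $F'$ prescribe no switching in groups with only one action, or with a positive share below $\kappa$. In any other group, relabel the actions present as $0,\dots,k$, with $n_i=Mw_i\ge\kappa M$ users. As in sequential proportional observation [2, 10], $F'$ replaces a payoff by a lottery on $\{0,1\}$ with the same mean, but only if the payoff lies outside $X$. So we need only consider $P\in\Theta=\Delta(X)^{k+1}$.

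Let $\Theta_b$ be the subset where all probabilities are at least $b$, and let $E$ be the tangent space of $\Theta$. Let $\hat P\in\Theta$ be the vector of empirical distributions. The matrix $\Sigma(P)=M\operatorname{Cov}_P(\hat P)$ is uniformly positive definite on $E$ for $P\in\Theta_{\kappa/8}$.

Define the linear map $u(P)=(\pi_j-\pi_0)_{j=1}^k$, which takes $E$ onto $\mathbb R^k$, and put $h=\sqrt Mu$. We omit coordinate $0$ of all flows, so that $\pi\cdot G=u\cdot G$. Write $|\cdot|$ for the Euclidean norm. The flow of $F_m$ is a function $D(\hat P)$. By (i), its expectation $G$ satisfies
$$h\cdot G\ge-o(1)(1+|h|)\quad\text{on }\Theta_{\kappa/8}.\tag{11}$$

**Step 1: proportional flows and Stein's operator.** Call a smooth $k\times k$ matrix function $\Gamma(P)$ *admissible* if its derivatives of order $l=0,1,2$ are bounded by $LM^{l/2}$. Let $\hat P^{cd}$ be the empirical distributions without members $c$ and $d$, and put
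$$D^\Gamma=\sqrt M\sum_{j=1}^k\frac1{n_0n_j}\sum_{a_c=j,\ a_d=0}(x_c-x_d)\,\Gamma(\hat P^{cd})e_j .$$
By independence,
$$\mathbb E_PD^\Gamma=\bar\Gamma(P)h(P),\qquad\bar\Gamma(P)e_j=\mathbb E_P\Gamma(\hat P^{cd})e_j\quad(a_c=j,\ a_d=0).\tag{12}$$

The difference $\hat P^{cd}-\hat P$ equals $-(\delta_{x_c}-\hat P_j)/(n_j-1)$ in block $j$ and $-(\delta_{x_d}-\hat P_0)/(n_0-1)$ in block $0$. The average of $(x_c-x_d)(\hat P^{cd}-\hat P)$ over these pairs is therefore $-\nu_j(\hat P)/M+O(M^{-2})$, where $\nu_j=\Sigma u^{\top}e_j$. Taylor's formula gives, at every realization,
$$D^\Gamma=(\mathcal A\Gamma)(\hat P)+O(L/\sqrt M),\qquad\mathcal A\Gamma=\Gamma h-M^{-1/2}\sum_j(\partial_{\nu_j}\Gamma)e_j .\tag{13}$$

Let $D^*$ be the flow obtained from $\Gamma=(1+|h|^2)^{-1/2}I$. By (13) it is bounded by $C$. Since $\mathbb E|h(\hat P^{cd})|^2\le|h|^2+C$, (12) and Jensen's inequality show that its expectation satisfies
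$$h\cdot G^*\ge c\min\{|h|^2,|h|\}\quad\text{on }\Theta.\tag{14}$$

**Step 2: smoothing.** The possible values of $\hat P$ lie in a lattice in the affine hull of $\Theta$. Tile this hull by translates of a fundamental cell of diameter $O(1/M)$. Extend $D$ to a function $\tilde D$ that is constant on cells, and zero on the cells of lattice points outside $\Theta$.

By the local limit theorem for the multinomial distribution and Scheffé's lemma,
$$G(P)=\mathbb E\tilde D(P+Z/\sqrt M)+o(1)\quad\text{on }\Theta_{\kappa/8},\qquad Z\sim N(0,\Sigma(P)).\tag{15}$$

Let $Y$ have a smooth density on $E$ supported in the unit ball, and put $\psi(P)=\mathbb E\tilde D(P+\eta Y/\sqrt M)$. The derivatives of $\psi$ of order $l\le2$ are $O((\sqrt M/\eta)^l)$. Adding $\eta Y$ changes the law of $Z$ by $O(\eta)$ in total variation. Hence
$$\mathbb E_P\psi(\hat P)=G(P)+O(\eta)+o(1)\quad\text{on }\Theta_{\kappa/8}.\tag{16}$$

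**Step 3: a Gaussian average of $\psi$ is small.** Let $\mathcal N=\{Q\in\Theta_{\kappa/4}:u(Q)=0\}$. Put $\Omega=u\Sigma u^\top$ and $J=\Sigma u^\top\Omega^{-1/2}$, so that $uJ=\Omega^{1/2}$. For $\xi$ standard normal in $\mathbb R^k$, we claim that
$$\mathbb E\psi\big(Q+J(Q)\xi/\sqrt M\big)=O(\eta)+o(1)\quad\text{on }\mathcal N.\tag{17}$$

It suffices to show this along a subsequence of any sequence of groups and points $Q$ with $M\to\infty$. We may assume that $k$ is constant and that $w$ and $Q$ converge. We may also assume that $y\mapsto\tilde D(Q+y/\sqrt M)$ converges weak* in $L^\infty(E)$ to some $g$.

By (15), $G(Q+y/\sqrt M)\to g^*(y)=\mathbb Eg(y+Z)$ for each $y\in E$. By (11), $u(y)\cdot g^*(y)\ge0$. Since $g^*$ is continuous and $u$ is onto, $g^*=0$ on $\ker u$.

Write $Z=J\xi+Z'$, where $Z'$ is independent of $\xi$ and is nondegenerate normal on $\ker u$. The bounded function $\bar g(y)=\mathbb Eg(y+J\xi)$ on $\ker u$ satisfies $\mathbb E\bar g(y+Z')=0$ for all $y\in\ker u$. By completeness of the normal location family, $\bar g=0$ almost everywhere.

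The left side of (17) converges to $\mathbb Eg(J\xi+\eta Y)$. Decompose $Y=Y'+JY''$ with $Y'\in\ker u$. Given $Y$, the law of $\xi+\eta Y''$ is within $O(\eta)$ of that of $\xi$. So the limit is $\mathbb E\bar g(\eta Y')+O(\eta)$. This is $O(\eta)$ because $Y'$ has a density, and (17) follows.

**Step 4: solving Stein's equation.** Fix smooth cutoffs $\zeta$ and $\chi$ with values in $[0,1]$. Let $\zeta=1$ on $\Theta_\kappa$ and $\zeta=0$ off $\Theta_{\kappa/2}$. Let $\chi(z)=1$ for $|z|\le1$ and $\chi(z)=0$ for $|z|\ge2$. Put $R=\eta^{-2}$. We construct an admissible $\Gamma$, vanishing off $\Theta_{\kappa/3}$, such that for large $M$
$$\mathcal A\Gamma=\zeta\psi+O(\eta).\tag{18}$$

For large $|h|$ we divide. The function
$$\Gamma_1=\zeta\,(1-\chi(h/R))\,\psi\,h^\top/|h|^2$$
is admissible, and its first derivatives are $O(\sqrt M/(\eta R))$. So $\mathcal A\Gamma_1=\zeta\psi(1-\chi(h/R))+O(\eta)$.

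For the remainder $\psi_0=\zeta\psi\chi(h/R)$ we use the coordinates
$$P=Q+J(Q)z/\sqrt M,\quad Q\in\mathcal N,\qquad\text{in which }h(P)=\Omega(Q)^{1/2}z .$$
By the inverse function theorem and compactness, $(Q,y)\mapsto Q+J(Q)y$ is a diffeomorphism for small $|y|$, with bounds uniform in $w$. For large $M$ its image contains the support of $\psi_0$.

Let $f(Q,z)=\psi_0(Q+J(Q)z/\sqrt M)$. This function vanishes unless $|z|\le CR$ and $Q$ is within $o(1)$ of $\Theta_{\kappa/2}$. By (17) and Markov's inequality,
$$\bar f(Q):=\mathbb Ef(Q,\xi)=O(\eta)+O(1/R)+o(1)=O(\eta).$$
Put $f_0=f-\bar f\chi(z)/\mathbb E\chi(\xi)$, and let $\phi$ be the density of $\xi$. As a function of $z$, $\phi f_0$ has compact support and integral zero.

Choose a smooth probability density $\beta$ supported in $[-1,1]$. Define functions $g_j$ and a matrix $T(Q,z)$ by
$$g_j=\Big(\int\phi f_0\,dz_{j+1}\cdots dz_k\Big)\prod_{l>j}\beta(z_l),\qquad Te_j=-\frac1\phi\int_{-\infty}^{z_j}(g_j-g_{j-1})\,dz_j .$$
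Here $g_0=0$, $g_k=\phi f_0$ and $\int(g_j-g_{j-1})\,dz_j=0$. It follows that $T$ is supported in $|z|\le CR$ and that
$$Tz-\sum_j\partial_{z_j}Te_j=f_0 .$$
The derivatives of $T$ of order at most two with respect to $(\sqrt MQ,z)$ are bounded by $L$. So $\Gamma_2(P)=T(Q,z)\Omega(Q)^{-1/2}$, extended by zero, is admissible. It vanishes off $\Theta_{\kappa/3}$ for large $M$.

We have $\Gamma_2h=Tz$. On the support of $\Gamma_2$ we also have $\nu_j(P)=J(Q)\Omega(Q)^{1/2}e_j+o(1)$. Differentiation in the direction $J(Q)v$ is $\sqrt M$ times differentiation with respect to $z$ in the direction $v$. The factors $\Omega^{1/2}$ and $\Omega^{-1/2}$ cancel, so
$$\mathcal A\Gamma_2=Tz-\sum_j\partial_{z_j}Te_j+o(1)=\psi_0+O(\eta).$$
Thus $\Gamma=\Gamma_1+\Gamma_2$ satisfies (18).

Put $D^0=D^\Gamma$. By (13), (16) and (18), for large $M$,
$$D^0=(\zeta\psi)(\hat P)+O(\eta),\qquad G^0=\zeta G+O(\eta)\quad\text{on all of }\Theta.\tag{19}$$

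**Step 5: the sign.** We show that for large $M$,
$$h\cdot G^0\ge-C\sqrt\eta\,\min\{|h|^2,|h|\}\quad\text{on }\Theta.\tag{20}$$

If $|h|\ge\sqrt\eta$, then (11) and (19) give $h\cdot G^0\ge-C\eta|h|$, which implies (20).

If $|h|<\sqrt\eta$ and $P\notin\Theta_{\kappa/4}$, then $\hat P^{cd}\in\Theta_{\kappa/3}$ with probability $o(1)$. So $\bar\Gamma(P)=o(1)$, and (12) implies (20).

Finally let $0<|h|<\sqrt\eta$ and $P\in\Theta_{\kappa/4}$. Put $v=h/|h|$ and fix a right inverse $\iota:\mathbb R^k\to E$ of $u$. For $\tau\in[0,1]$ let
$$P^\tau=P+(\tau-|h|)\,\iota v/\sqrt M\in\Theta_{\kappa/8},\qquad\varphi(\tau)=v\cdot G^0(P^\tau).$$
Then $h(P^\tau)=\tau v$. We have $\varphi(0)=0$ by (12), and $\varphi(\sqrt\eta)\ge-C\eta$ by the first case.

The likelihood is a product of affine functions of $\tau$. Hence $\varphi''=\mathbb E\big[v\cdot D^0\sum_{c\ne d}s_cs_d\big]$, where the scores $s_c$ are independent, have mean zero and are $O(M^{-1/2})$. The double sum has bounded second moment, and $D^0$ is bounded by (19). Therefore $|\varphi''|\le C$.

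It follows that $\varphi(\tau)/\tau\ge\varphi(\sqrt\eta)/\sqrt\eta-C\sqrt\eta\ge-C\sqrt\eta$ for $0<\tau\le\sqrt\eta$. Taking $\tau=|h|$ proves (20).

**Step 6: the rule.** Put
$$D'=(1-\lambda)D^0+\lambda\theta D^*,\qquad\lambda=C'\sqrt\eta.$$
First choose $\theta>0$ so that $\|\theta D^*\|\le\kappa/2$, counting coordinate $0$. Then choose $C'$ so large that (14) and (20) give $h\cdot G_{D'}\ge0$ on $\Theta$. Neither choice depends on $\eta$.

By (19), for small $\eta$ we have $\lambda<1$ and
$$D'=(1-\lambda)(\zeta\psi)(\hat P)+\lambda D''\quad\text{with }\|D''\|\le\kappa .$$
Now $w+\zeta\psi\ge0$, because $\zeta\psi$ is an average of zero and values of $D$. Also $w+D''\ge0$, because all shares are at least $\kappa$. Hence $D'$ is the flow of a rule $F'$.

This rule satisfies $\pi\cdot G_{F'}\ge0$ in every group and every bandit, so it is improving under every symmetric sampling procedure. By (19), $G_{F'}=G+O(\sqrt\eta)$ on $\Theta_\kappa$. ■
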